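\documentclass[conference, 10pt, twocolumn]{IEEEtran}

\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\FF}{{\mathbb F}}
\newcommand{\ZZ}{{\mathbb Z}}

\begin{document}

\title{The Optimal Zero-Error Coding Efficiency of Flash Memories with Many Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Flash memories wear out with each erase, so they should record as much as possible between erases. Ma called the information recorded per voltage level the coding efficiency, and bounded it in terms of the payload. We determine this tradeoff up to a vanishing additive term, for zero-error codes with preassigned message sizes, when the number $N$ of cells and the number $K$ of levels both tend to infinity at any relative speed. With at least $\rho$ levels available per write, for fixed $\rho\geq1$, the optimal efficiency is $\ln N-\Gamma(\rho)+o(1)$ nats. Here $\Gamma(\rho)$ is the value of a load-balancing linear program. The upper bound holds for every $K$. Without a payload requirement the constant is $\Gamma(1)$, and we prove $0.791<\Gamma(1)<0.817$. Codes that lower one cell by one level per write, or that use one pair of levels at a time, cannot exceed $\ln N-1+o(1)$. Both designs are therefore suboptimal for all sufficiently large $N$ and $K$.
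\end{abstract}

\section{Introduction}

A flash memory block consists of $N$ cells, each at one of the levels $0,\ldots,K-1$. An erase returns all cells to level $K-1$, and programming can only lower them. Each erase thus supplies a budget of
\begin{align}
W=(K-1)N
\end{align}
levels. Since a block survives a limited number of erases, we want to know how much information this budget can buy.

We consider zero-error codes with $T$ rounds and message sizes $M_1,\ldots,M_T\geq2$ fixed in advance. In round $t$, the encoder sees $t$, the current levels and one of $M_t$ messages, and lowers some cells. The decoder sees only $t$ and the new levels. It must recover the message, whatever the earlier messages were. Following Ma \cite{ma}, the payload and the coding efficiency are
\begin{align}
p=\frac{1}{NT}\sum_{t=1}^T\ln M_t,\qquad c=\frac1W\sum_{t=1}^T\ln M_t.
\end{align}
We use nats, and we set the cost constant of \cite{ma} to $\alpha=K/(K-1)$.

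Ma proved an entropy upper bound on $c$ as a function of $p$. He also gave a random scheme with efficiency at least $\frac12(1-e^{-2})\ln(N/2)$, in which each round may fail with constant probability. That scheme lowers one cell in each round and exhausts one pair of adjacent levels before starting the next. Single-cell writes look like the best choice. One unit step has $N$ outcomes, whereas two have only about $N^2/2$.

The study of such memories began with Rivest and Shamir \cite{rs}, who gave codes and a counting bound for binary cells. Fu and Han Vinck \cite{fv} found the sum capacity $\ln\binom{T+K-1}{K-1}$ per cell for fixed $T$ and $K$. The largest efficiency, however, occurs when $T$ is of order $W$. There, Jiang, Langberg, Schwartz and Bruck \cite{jlsb} determined the guaranteed number of writes up to a constant factor. Cassuto and Yaakobi \cite{cy} obtained sharper results for very few cells. Zhang and Pfister \cite{zp} studied information per level for i.i.d.\ messages, and approached $\ln N$ with high probability as $K\to\infty$. We know of no earlier result that gives the additive term of the zero-error efficiency for many-level cells.

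In this paper we find that term, for every payload of the form $\rho\ln N/N$ with fixed $\rho\geq1$, as $N$ and $K$ grow. It is governed by wear leveling against the worst message sequence. It turns out that a mixture of one-cell and two-cell writes beats every code that uses one level per write, by more than a quarter of a bit per level.

Our construction uses several known ideas. Messages are stored as syndromes, as in \cite{cgm}. Lemma \ref{single} adapts the recursion used for asymmetric coverings and Tur\'an systems in \cite{cek,pik}, so that it yields a partition. The main device of Lemma \ref{cover}, which pairs $q+1$ disjoint sets with the lines of $\FF_q^2$, appears in \cite{cov}, where it gives almost coverings by Hamming spheres. We prove a version that covers exactly and uses only a prescribed family of moves. The control of wear by a quadratic potential follows the idea of Blackwell's approachability argument \cite{bl}.

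Section \ref{sec_thm} states the coding theorem. Sections \ref{sec_up} and \ref{sec_low} prove its upper and lower bounds. Section \ref{sec_trade} estimates the resulting tradeoff and compares it with \cite{ma}, and Section \ref{sec_end} concludes.

\section{Coding Theorem}
\label{sec_thm}

For $\rho\geq1$, let $c^*(N,K,\rho)$ be the largest efficiency of a code with $T\leq W/\rho$. This condition is the same as $p\geq\rho c/N$. Every code has $T\leq W$, because in each round some message forces a change. Hence $\rho=1$ imposes no constraint.

Let $\mu$ be a bounded probability distribution on the real line, with mean $\bar\mu$, and let $X_1,X_2,\ldots$ be independent with distribution $\mu$. For $r\geq1$ and $0<u\leq1$, define the quantile
\begin{align}
Q_r(\mu,u)=\min\{x:\PP(X_1+\cdots+X_r\leq x)\geq u\}.
\end{align}
A \emph{schedule} is a measure $\nu$ on the pairs $(r,u)\in\{1,2,\ldots\}\times(0,1]$ with $\int r\,d\nu=1$. We write $|\nu|$ for its total mass. It is \emph{balanced} if
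\begin{align}
\label{bal}
\int Q_r(\mu,u)\,d\nu\leq\bar\mu
\end{align}
for every finitely supported $\mu$ on $[0,1]$. By translation, scaling and rounding, (\ref{bal}) then holds for all bounded $\mu$. Define
\begin{align}
\Lambda(\nu)&=\int\ln(r!/u)\,d\nu,\\
\Gamma(\rho)&=\inf\{\Lambda(\nu):\nu\mbox{ balanced},\ |\nu|\leq1/\rho\}.
\end{align}
The objective and all the constraints are linear in $\nu$.

The pair $(r,u)$ describes a round that lowers $r$ cells and has about $uN^r/r!$ messages. Ideally, the encoder uses only the least worn fraction $u$ of the $r$-sets of cells. If $\mu$ is the distribution of wear, then (\ref{bal}) says that the lowered cells are on average no more worn than a typical cell.

For example, let $\nu^{(r)}$ have density $1/r$ on $\{r\}\times(0,1]$. Since $\int_0^1Q_r(\mu,u)\,du=r\bar\mu$, this schedule is balanced, and
\begin{align}
\label{unif}
|\nu^{(r)}|=\frac1r,\qquad \Lambda(\nu^{(r)})=\frac{1+\ln r!}{r}.
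\end{align}
In particular, $\Gamma(\rho)$ is finite.

\begin{theorem}
\label{main}
For every $\rho\geq1$ and $\epsilon>0$, there are $N_0$ and $K_0$ such that, for all $N\geq N_0$,
\begin{align}
c^*(N,K,\rho)&\leq\ln N-\Gamma(\rho)+\epsilon\quad\mbox{if }K\geq2,\label{up}\\
c^*(N,K,\rho)&\geq\ln N-\Gamma(\rho)-\epsilon\quad\mbox{if }K\geq K_0.\label{low}
\end{align}
\end{theorem}

\section{Upper Bound}
\label{sec_up}

We start from a weighted form of the counting argument in \cite{rs,jlsb}.

\begin{lemma}
\label{count}
Let $w_1,\ldots,w_N>0$. Let $d(M)$ be the $M$-th smallest value, counted with multiplicity, of $w\cdot v$ over $v\in\ZZ_{\geq0}^N$. Every code satisfies
\begin{align}
\sum_t d(M_t)\leq(K-1)\sum_i w_i.
\end{align}
\end{lemma}
\begin{IEEEproof}
From a given state, the $M_t$ messages produce distinct decrement vectors $v$. In each round, choose a message with $w\cdot v\geq d(M_t)$. The decrements of each cell add up to at most $K-1$.
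\end{IEEEproof}

\begin{IEEEproof}[Proof of (\ref{up})]
Suppose that there are codes with $N\to\infty$, arbitrary $K=K(N)$, $T\leq W/\rho$ and $\ln N-c\leq\Gamma(\rho)-\epsilon$. We extract from them a balanced schedule that contradicts the definition of $\Gamma(\rho)$.

There are $V(r)=\binom{N+r}{r}$ decrement vectors of sum at most $r$. Let $r_t\geq1$ be the least integer with $V(r_t)\geq M_t$, and put $u_t=M_t/V(r_t)$. Let $\nu_N$ give mass $1/W$ to $(r_t,u_t)$ for each $t$. Lemma \ref{count} with unit weights shows that $\sigma_N=\int r\,d\nu_N\leq1$. Put $A_N(r)=\sum_{i=1}^r\ln\frac{iN}{N+i}$. Then $\ln V(r)=r\ln N-A_N(r)$, so
\begin{align}
\ln N-c={}&(1-\sigma_N)\ln N\notag\\
&+\int\Big(A_N(r)+\ln\frac1u\Big)d\nu_N.\label{ident}
\end{align}

The ratio $A_N(r)/r$ is at least $-1/N$, increases with $r$, and tends to $(\ln r!)/r$ for fixed $r$. As (\ref{ident}) is bounded above, $\sigma_N\to1$, the integrals $\int\ln(1/u)\,d\nu_N$ are bounded, and
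\begin{align}
\lim_{R\to\infty}\limsup_{N}\int_{r>R}r\,d\nu_N=0.
\end{align}
A subsequence of $\nu_N$ therefore converges weakly to a schedule $\nu$ with $|\nu|\leq1/\rho$. Lower semicontinuity in (\ref{ident}) gives $\Lambda(\nu)\leq\Gamma(\rho)-\epsilon$.

It remains to prove (\ref{bal}). Fix a finitely supported $\mu$ on $[0,1]$, a positive integer $R$ and $\eta>0$. Set $Q_r(\mu,u)=0$ for $u\leq0$. Choose $x_1,\ldots,x_N$ in the support of $\mu$, with empirical distribution tending to $\mu$, and let $w_i=R+x_i$. We always have $d(M_t)\geq r_tR$. We claim that, for large $N$ and all $t$ with $r_t\leq R$,
\begin{align}
\label{dq}
d(M_t)\geq r_tR+Q_{r_t}(\mu,u_t-\eta).
\end{align}

We may assume $u_t>\eta$. Write $r=r_t$, and let $Q$ be the quantile in (\ref{dq}). Since $Q\leq R$, vectors of sum greater than $r$ have weight at least $rR+Q$. Only $o(V(r))$ vectors have sum less than $r$. The number of vectors with sum $r$ and $x\cdot v<Q$ is
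\begin{align}
\big(\PP(X_1+\cdots+X_r<Q)+o(1)\big)V(r).
\end{align}
This probability is at most $u_t-\eta$. The error is uniform in $t$, because $(r,Q)$ takes finitely many values. Thus fewer than $u_tV(r)=M_t$ vectors have weight below $rR+Q$, which proves (\ref{dq}).

Lemma \ref{count} now gives
\begin{align}
R\sigma_N+\int_{r\leq R}Q_r(\mu,u-\eta)\,d\nu_N\leq R+\bar\mu+o(1).
\end{align}
The quantile is nonnegative, nondecreasing and left-continuous in $u$, and hence lower semicontinuous. Letting $N\to\infty$ yields $\int_{r\leq R}Q_r(\mu,u-\eta)\,d\nu\leq\bar\mu$. Monotone convergence as $\eta\to0$ and $R\to\infty$ gives (\ref{bal}).
\end{IEEEproof}

\section{Achievable Lower Bound}
\label{sec_low}

The decoder does not know the previous state. A decoding rule is therefore a coloring of the states, in which every color must be reachable by an acceptable move. We first build two such colorings and then assemble the code.

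We use the local lemma \cite{as} in the following form. Suppose that each of finitely many events has probability at most $\pi$ and is mutually independent of all but $d$ of the others. If $e\pi(d+1)\leq1$, then all of them can be avoided. We write $[n]=\{1,\ldots,n\}$.

\subsection{Lowering One Cell}

The first coloring loses a constant factor, but it works for any sufficiently large set of available cells.

\begin{lemma}
\label{single}
Let $N$ be large, $120\ln^2N\leq n\leq N$ and $1\leq M\leq n/80$. The $(n-1)$-subsets of $[N]$ have an $M$-coloring in which every $n$-subset contains a set of each color.
\end{lemma}
\begin{IEEEproof}
We prove the conclusion by induction for all powers of two $M$ with $n\geq20M+60\ln^2N$. This suffices, since there is a power of two in $(n/80,n/40]$ and colors can be merged.

If $M<12\ln N$, color at random. A given $n$-set misses a given color with probability at most $e^{-n/M}\leq N^{-5}$. Each such event depends on fewer than $N^3$ others, so the local lemma applies.

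If $M\geq12\ln N$, give each $(10M-1)$-set a random label $(h,s)\in[M]\times\{0,1\}$. The subsets of a $10M$-set $P$ miss at least $M/4$ labels with probability at most
\begin{align}
\binom{2M}{M/4}\Big(\frac78\Big)^{10M}\leq(8e)^{M/4}e^{-5M/4}\leq N^{-3}.
\end{align}
Each such event depends on fewer than $N^2$ others, so all can be avoided. The list $\mathcal L(P)$ of those $h$ for which $P$ misses $(h,0)$ or $(h,1)$ then has fewer than $M/4$ entries.

Put $n'=n-10M$. By induction, color the $(n'-1)$-sets by pairs $(s',j)\in\{0,1\}\times[M/4]$. Given an $(n-1)$-set, let $(h,s)$ be the label of its first $10M-1$ elements, let $P$ be its first $10M$ elements, and let $(s',j)$ be the color of its last $n'-1$ elements. Give the set the color $h$ if $s\neq s'$. Otherwise give it the $j$-th entry of $\mathcal L(P)$, or any color if there is no such entry.

Consider an $n$-set whose first $10M$ elements form $P$. Deleting an element of $P$ does not affect $s'$, and such deletions reach every color outside $\mathcal L(P)$. Deleting a later element does not affect $P$ or $s$, and such deletions reach every pair $(s',j)$. They therefore reach every color in $\mathcal L(P)$.
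\end{IEEEproof}

\subsection{Lowering Several Cells}

The second coloring loses only a factor close to one. Fix $r\leq m_0$. Call an $r$-subset of $[m]$ \emph{transversal} if its elements are distinct modulo $m_0$.

\begin{lemma}
\label{lin}
Let $q>(m_0+r)^r$ be prime, let $E=\FF_q^2$, and let $I$ be transversal. Let $\lambda$ be a nonzero linear functional on $E^r$, and let $\lambda_k$, $k\in[m]\setminus I$, be nonzero linear functionals on $E$. There is a linear map $H:E^m\to E^r$ with
\begin{align}
\label{func}
\lambda(Hz)=\sum_{k\notin I}\lambda_k(z_k),
\end{align}
which has rank $2r-1$ on $E^I$ and is bijective on $E^J$ for every transversal $J\neq I$.
\end{lemma}
\begin{IEEEproof}
Take vectors $v_0,\ldots,v_{m_0-1},w_1,\ldots,w_{r-1}$ of the form $(1,t,\ldots,t^{r-1})$, with distinct $t\in\FF_q$. Any $r$ of them are independent. Let $f$ be a functional whose kernel is spanned by $w_1,\ldots,w_{r-1}$. Fewer than $q$ other hyperplanes are spanned by $r-1$ of our vectors, so some $w_r\in\ker f$ lies in none of them.

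Assign the columns $h_k=w_1,\ldots,w_r$ to the indices $k\in I$, and put $h_k=v_{k\bmod m_0}$ otherwise. The columns of $I$ have rank $r-1$, and those of any other transversal set have rank $r$. For $k\notin I$ we have $f(h_k)\neq0$. Choose linear coordinates $(x_k,y_k)$ on the $k$-th copy of $E$, such that $f(h_k)x_k=\lambda_k(z_k)$ whenever $k\notin I$. The map
\begin{align}
z\mapsto\Big(\sum_kx_kh_k,\ \sum_ky_kv_{k\bmod m_0}\Big)
\end{align}
has the required ranks. Compose it with an isomorphism onto $E^r$ under which $f$, applied to the first component, becomes $\lambda$.
\end{IEEEproof}

Divide $mb$ coordinates into $m$ groups of size $b$. For a family $D$ of $r$-subsets of $[m]$, a \emph{$D$-move} selects $I\in D$ and subtracts $1$ from one coordinate in each group $k\in I$. There are $|D|b^r$ such moves.

\begin{lemma}
\label{cover}
Fix $r\leq m_0$ and $\delta,\eta\in(0,1)$. Let $m$ be sufficiently large, and let $b$ be sufficiently large given $m$. Suppose that $D$ consists of at least $\eta m^r$ transversal sets, and that $M\leq(1-\delta)|D|b^r$. Then $\ZZ^{mb}$ has an $M$-coloring in which every color can be reached from every point by a $D$-move.
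\end{lemma}
\begin{IEEEproof}
Take a prime $q\in[\sqrt m,2\sqrt m]$, and put $g=\lfloor(1-\delta/2)|D|/q\rfloor$. We identify subsets of $[m]$ with vectors in $\FF_2^m$.

We first find $\chi:\FF_2^m\to[g]$ with the following property. For every $(n,j)\in\FF_2^m\times[g]$, there are pairwise disjoint $I_0,\ldots,I_q\in D$ with $\chi(n+I_i)=j$.

Choose $\chi$ at random and fix $(n,j)$. Scan $D$, skipping sets that meet an accepted set, and accept $I$ when $\chi(n+I)=j$. While at most $q$ sets have been accepted, at most $qrm^{r-1}=o(|D|)$ sets are skipped. The failure probability is thus at most the probability of $q$ or fewer successes in $\lceil(1-\delta/4)|D|\rceil$ independent trials with success probability $1/g$. By the Chernoff bound, this is $e^{-\Omega(\sqrt m)}$. Each failure depends on at most $g|D|^2$ others, so the local lemma provides $\chi$.

Next we define the linear maps. Let $f_0,\ldots,f_q$ be functionals on $E=\FF_q^2$ whose kernels are the $q+1$ lines through the origin. Fix $(n,j)$ and its sets $I_0,\ldots,I_q$. Let $P_k:E\to E$ be a projection onto $\ker f_i$ if $k\in I_i$, and the identity if $k$ lies in none of these sets. Then $f_iP_k=0$ exactly when $k\in I_i$. Apply Lemma \ref{lin} with
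\begin{align}
I=I_i,\quad\lambda_k=f_iP_k,\quad\lambda(y)=f_i(y^{(1)}),
\end{align}
where $y^{(1)}$ is the first component of $y\in E^r$. Call the resulting map $H_{n,j,i}$. Its restriction to $E^{I_i}$ has a one-dimensional kernel. Choose a functional $\psi_{n,j,i}$ on $E^m$ that is nonzero on this kernel.

Let $U$ be the $r\times m$ matrix with entries $(k\bmod m_0)^t$, $0\leq t<r$. For $a,n\in\FF_2^m$, if $a+n$ is the set $I_i$ chosen for the pair $(n,\chi(a))$, put $H^a_n=H_{n,\chi(a),i}$ and $\psi^a_n=\psi_{n,\chi(a),i}$. If $a+n$ is none of these sets, put $H^a_n=U$ and $\psi^a_n=0$. In both cases, $H^a_n$ is bijective on $E^J$ for all transversal $J\neq a+n$.

We can now define the coloring. Let $G=E^{\FF_2^m}\times\ZZ_s$, where $s\equiv1\pmod{m_0!}$ is largest subject to $|G|\leq b$. Then $|G|/b\to1$ as $b\to\infty$, and the transversal minors of $U$ are invertible over $\ZZ_s$. In each group, label $|G|$ coordinates by the elements of $G$, and give the other coordinates the label zero. Let $a_k$ be the parity of the coordinate sum of group $k$. Let $((z_{k,n})_n,\zeta_k)\in G$ be the sum of its coordinates multiplied by their labels. Writing $z_n=(z_{k,n})_k$, assign the color
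\begin{align}
\Big(\chi(a),\ (H^a_nz_n)_n,\ \sum_n\psi^a_n(z_n),\ U\zeta\Big).
\end{align}
There are $gq|G|^r\geq(1-\delta)|D|b^r$ colors when $m$ and $b$ are large. A move on $I$ adds $I$ to the parity vector, and it can give the groups in $I$ any values in $G$.

Suppose that the current parity vector is $n$, and that the target color is $(j,(y_{n'})_{n'},\beta,\xi)$. Take the sets and projections of the pair $(n,j)$. Since the lines cover $E$, some $i$ satisfies
\begin{align}
\label{line}
f_i\Big(\sum_kP_kz_{k,n}-y_n^{(1)}\Big)=0.
\end{align}
We move on $I_i$. The new parity vector $a=n+I_i$ has $\chi(a)=j$. For $n'\neq n$ we have $I_i\neq a+n'$, so the entries in $I_i$ can be chosen to give $H^a_{n'}z_{n'}=y_{n'}$. Likewise, we can obtain $U\zeta=\xi$.

As the entries of $z_n$ in $I_i$ vary, $H^a_nz_n$ ranges over the whole affine hyperplane given by (\ref{func}). By (\ref{line}), this hyperplane contains $y_n$. The solutions form an affine line on which $\psi^a_n$ is not constant, so one of them also gives $\beta$. Every color is thus reachable. Finally, merge colors until $M$ remain.
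\end{IEEEproof}

\subsection{The Coding Scheme}

We now prove (\ref{low}). We first fix a large $K$ and let $N\to\infty$. The encoder will pass $O(\ln N)$ bits of side information to the decoder, each written once in a separate cell. Setting these cells aside changes $c$ by $o(1)$, so below $N$ counts only the remaining cells.

\emph{Step 1: Parameters.}
Choose a balanced $\nu$ with $\Lambda=\Lambda(\nu)<\Gamma(\rho)+\epsilon/2$ and $|\nu|<1/\rho$. The last inequality can be made strict by mixing in a little of $\nu^{(r)}$ with $r>\rho$. Let $\delta>0$ be small. Constants in $O(\delta)$ depend only on $\Lambda$.

Restrict $\nu$ to a region $r\leq R$, $u\geq u_0$ that carries all but $\delta^3$ of $\int r\,d\nu$. Round $u$ down to a power of $1-\delta$, and renormalize. This gives finitely many pairs $(r_i,u_i)$ with positive masses $\nu_i$, such that
\begin{align}
&\sum_i\nu_ir_i=1,\qquad\sum_i\nu_i\leq|\nu|+O(\delta),\label{f1}\\
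&\sum_i\nu_i\ln(r_i!/u_i)\leq\Lambda+O(\delta),\label{f2}\\
&\sum_i\nu_iQ_{r_i}(\mu,u_i)\leq\bar\mu+2\delta^3\quad\mbox{for }\mu\mbox{ on }[0,1].\label{f3}
\end{align}

Choose $m_0$ with $2R^2/m_0\leq\delta\min_iu_i$. Choose a multiple $m\geq3\delta^{-6}$ of $m_0$ that is large enough for Lemma \ref{cover}, for all $r\leq R$ and $\eta=\min_iu_i/(2R!)$. Choose an integer $L\geq\delta^{-3}$ with $\ln(1000mL)\leq\delta L$. Put
\begin{align}
\theta&=\tfrac13(1000mL)^{-R}, & B&=\lfloor\delta^3(K-1)\rfloor,\notag\\
b&=\Big\lfloor\frac{(1-17\delta)N}{m}\Big\rfloor, & h&=\Big\lfloor\frac{b}{320(L+1)}\Big\rfloor.
\end{align}
Take $K_0$ so that $B\geq1/\theta$ for $K\geq K_0$. For large $N$, we have $b\geq N/(2m)$ and $h\geq N/(1000mL)$.

The \emph{wear} of a cell at level $l$ is $1-l/(K-1)$. Let $\bar x$ and $\Phi$ be the mean and variance of the wear over the cells. The code runs in phases, each of which uses the same fixed number $S\in[\theta N,2\theta N]$ of levels. A new phase starts whenever $\bar x\leq1-\delta$, so the number of phases does not depend on the messages. We show by induction that, between phases,
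\begin{align}
\label{inv}
\Phi\leq15\delta^3\bar x.
\end{align}
Initially both sides are zero.

\emph{Step 2: Groups that the decoder can identify.}
At the start of a phase, choose $o\in\{0,\ldots,B-1\}$ such that at most $N/B$ cells have a level congruent to $o$ modulo $B$. Record $o$ as side information. Divide the levels from $o$ upward into \emph{bands} of $B$ consecutive levels, the last of which may be shorter. A cell at the bottom of its band is \emph{blocked}, and will not be lowered again in this phase. Hence no cell changes its band during the phase. At most $N/B+S\leq3\theta N$ cells are blocked at any time.

Cells below level $o$ have wear above $1-\delta^3$. By (\ref{inv}) and Chebyshev's inequality, there are at most $16\delta N$ of them. Split the cells of each band, in index order, into groups of size $b$. There are at most $3\delta^{-3}$ bands, so at most $\delta^3N$ cells are left over. We therefore obtain at least $m$ groups.

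The \emph{price} of a group is the least wear of a level in its band. The wear of its cells exceeds this price by at most $\delta^3$. Keep the $m$ cheapest groups, numbered in order of price with a fixed rule for ties. Let $\mu$ be the empirical distribution of their prices. Discarding the cells below level $o$ does not raise the mean wear, and the leftover cells form a fraction at most $2\delta^3$ of the rest. Thus
\begin{align}
\label{mean}
\bar\mu\leq\bar x/(1-2\delta^3)\leq\bar x+3\delta^3.
\end{align}
At any time in the phase, the decoder can compute the groups and their prices from $o$ and the current levels.

\emph{Step 3: Registers.}
Groups $1,\ldots,R$ serve as registers. For each of them, record as side information a parity shared by the levels of at least half of its unblocked cells. Call the unblocked cells with this parity \emph{active}. We lower only active cells of a register, and each such step removes exactly one cell from its active set. Since $3\theta N\leq b/500$, this set always has at least $b/4$ cells.

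Define the value of the register to be the color of its active set, in the coloring of Lemma \ref{single} for sets of that size with $(L+1)h$ colors. We read this value as a \emph{stamp} in $\{0,\ldots,L\}$ together with a \emph{digit} in $[h]$. Lowering one cell can give the register any value.

\emph{Step 4: The rounds.}
Fix $i$ and write $r=r_i$. Let $D_i$ consist of the transversal $r$-subsets of $\{R+1,\ldots,m\}$ with total price at most $Q_r(\mu,u_i)$. At least $u_im^r$ ordered $r$-tuples from $[m]$ satisfy this price bound. At most $(rR/m+r^2/m_0)m^r\leq\delta u_im^r$ tuples contain a register or two congruent indices. Hence $|D_i|\geq(1-\delta)u_im^r/r!$, and Lemma \ref{cover} gives a coloring with
\begin{align}
M^{(i)}=\big\lfloor(1-\delta)^2u_i(mb)^r/r!\big\rfloor
\end{align}
colors. This number does not depend on the state. We apply the coloring to the levels of the groups, with the register coordinates replaced by zeros.

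Call a color \emph{missing} if every $D_i$-move that reaches it uses a blocked cell. The number of missing colors is at most the number of moves using a blocked cell, which is at most $3\theta N\cdot N^{r-1}\leq h^r$. The list of missing colors does not depend on the registers.

For each $i$, the phase contains $\lfloor\theta N\nu_i/L\rfloor$ batches. A batch has rounds numbered $0,\ldots,L$.
\begin{itemize}
\item Round $0$ has $h$ messages. The encoder writes the message as the digit of register $1$, with stamp $0$.
\item Round $j\geq1$ has $M^{(i)}$ messages. If the message is not a missing color, the encoder reaches it by a $D_i$-move on unblocked cells. Otherwise it writes the position of the message in the missing list into the digits of registers $1,\ldots,r$, with stamp $j$.
\end{itemize}

Before round $j\geq1$, the stamp of register $1$ is less than $j$. After that round, it equals $j$ exactly when the second option was used. In this case the other groups have not changed, so the decoder can recompute the missing list and look up the message. Otherwise the decoder outputs the current color. Decoding is therefore always correct.

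Both options lower exactly $r$ cells by one level. In both, the total price is at most $Q_r(\mu,u_i)$, since the registers are the cheapest groups. The phase uses
\begin{align}
S=\sum_i\lfloor\theta N\nu_i/L\rfloor(Lr_i+1)
\end{align}
levels. By (\ref{f1}), $S\in[\theta N,2\theta N]$ for large $N$, as required.

\emph{Step 5: The wear stays even.}
Add up the wear of the lowered cells, taken just before each of the $S$ unit steps. The rounds numbered $0$ contribute at most $\theta N/L\leq\delta^3S$. By (\ref{f3}) and (\ref{mean}), the total is at most
\begin{align}
\theta N\sum_i\nu_iQ_{r_i}(\mu,u_i)+2\delta^3S\leq S(\bar x+7\delta^3).
\end{align}
A step at wear $x$ raises the sum of squared wears by $2x/(K-1)+1/(K-1)^2$, and $1/(K-1)\leq\delta^3$. The mean squared wear thus rises by at most $(2\bar x+15\delta^3)S/W$ in the phase. Meanwhile $\bar x$ rises by $S/W$, so $\bar x^2$ rises by at least $2\bar xS/W$. Hence $\Phi$ rises by at most $15\delta^3S/W$. This proves (\ref{inv}) for every message sequence.

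We have $\ln M^{(i)}\geq r_i\ln N-\ln(r_i!/u_i)-O(r_i\delta)$ and $\ln h\geq\ln N-\delta L$. By (\ref{f1}) and (\ref{f2}), each phase records at least $S(\ln N-\Lambda-O(\delta))$ nats in at most $S(|\nu|+O(\delta))$ rounds.

\emph{Step 6: The remaining levels.}
After the last phase, a fixed number $Z_0<\delta W$ of levels remain. We must use them, since each is worth about $\ln N$ nats.

Suppose that $Z\geq\sqrt N$ levels remain. For some parity, at least $Z/(2K)$ cells have a positive level of that parity. Record the parity as side information, and apply Lemma \ref{single} to this set of cells for $\lfloor Z/(4K)\rfloor$ rounds, with $\lfloor Z/(320K)\rfloor$ messages in each. Every round removes one cell from the set, which keeps at least $Z/(4K)$ cells. Repeat until fewer than $\sqrt N$ levels remain. This takes $O(\ln N)$ repetitions for fixed $K$.

A round that starts with $Z'$ levels left records at least $\ln N-\ln(W/Z')-7$ nats. Summing over $Z'$, this step records at least
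\begin{align}
Z_0\ln N-O\big(\delta\ln(1/\delta)\big)W-\sqrt N\ln N
\end{align}
nats in at most $\delta W$ rounds.

The whole code now satisfies $T/W\leq|\nu|+O(\delta)$ and
\begin{align}
c\geq\ln N-\Lambda-O\big(\delta\ln(1/\delta)\big)-o(1).
\end{align}
For small $\delta$, this proves (\ref{low}) for each $K\geq K_0$ and all sufficiently large $N$.

To make $N_0$ independent of $K$, choose it for the finitely many values $K_0\leq K\leq2K_0$. For larger $K$, write $K-1$ as a sum of integers between $K_0-1$ and $2K_0-1$. Run the corresponding codes one after another on consecutive ranges of levels, lowering all cells to the top of each range when its code begins. The efficiency and the ratio $T/W$ are weighted averages of those of the parts. This completes the proof of Theorem \ref{main}.

\section{The Tradeoff Between Efficiency and Payload}
\label{sec_trade}

We first estimate $\Gamma$.

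\begin{theorem}
\label{values}
For $1\leq\rho\leq e/(e-1)$,
\begin{align}
\label{g1}
1-\frac1{2e}-\frac1{2e^3}\leq\Gamma(\rho)\leq1-\frac1{2e}.
\end{align}
For every integer $\rho\geq1$,
\begin{align}
\label{g2}
\frac{\ln\rho!}{\rho}\leq\Gamma(\rho)\leq\frac{1+\ln\rho!}{\rho}.
\end{align}
\end{theorem}
\begin{IEEEproof}
For the upper bound in (\ref{g1}), let $\nu$ have density $1-1/(eu)$ on $\{1\}\times[1/e,1]$ and density $1/2$ on $\{2\}\times(0,2/e]$. The two parts have masses $1-2/e$ and $1/e$. Thus $\nu$ is a schedule with $|\nu|=1-1/e$, and
\begin{align}
\Lambda(\nu)=\Big(1-\frac2e-\frac1{2e}\Big)+\frac2e=1-\frac1{2e}.
\end{align}

To check balance, write $X_j=Q_1(\mu,U_j)$ with independent uniform $U_1,U_2$. The event $F=\{U_1U_2\leq1/e\}$ has probability $2/e$. The integral of a random variable over $F$ is at least the integral of its quantile function over $(0,2/e]$. Therefore
\begin{align}
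&\frac12\int_0^{2/e}Q_2(\mu,u)\,du\leq\frac12\EE[(X_1+X_2)1_F]\notag\\
&\qquad=\int_0^1Q_1(\mu,u)\min\Big\{1,\frac1{eu}\Big\}du.
\end{align}
Adding the part of $\nu$ with $r=1$ gives (\ref{bal}).

For the lower bound in (\ref{g1}), let $\phi$ equal $1$ on $(0,1]$, $1/2$ on $(1,3]$, and $0$ elsewhere. Let $Y\geq0$ satisfy $\PP(Y\geq y)=e^{-y}\phi(y)$ for $y>0$. It has density $e^{-y}\phi(y)$, together with atoms $e^{-1}/2$ at $1$ and $e^{-3}/2$ at $3$. Hence
\begin{align}
\EE Y=1-\frac1{2e}-\frac1{2e^3},\qquad\EE e^Y=3.
\end{align}
For independent copies and $y>0$, conditioning on $Y_1$ gives
\begin{align}
e^y\PP(Y_1+Y_2\geq y)={}&(\phi*\phi)(y)+\phi(y)\notag\\
&+\tfrac12\phi(y-1)+\tfrac12\phi(y-3).
\end{align}
The convolution is linear between integers, with values $0,1,1,\frac54,\frac12,\frac14,0$ at $0,\ldots,6$. On $(0,1],\ldots,(5,6]$, the other three terms add up to $1,1,\frac34,\frac34,\frac14,\frac14$. So $\PP(Y_1+Y_2\geq y)\leq2e^{-y}$ for every real $y$. Conditioning on the remaining summands gives, for $r\geq2$,
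\begin{align}
\PP(Y_1+\cdots+Y_r\geq y)\leq2\cdot3^{r-2}e^{-y}\leq r!\,e^{-y}.
\end{align}
The bound $r!\,e^{-y}$ also holds for $r=1$. If $\mu$ is the distribution of $-Y$, it follows that $Q_r(\mu,u)\geq-\ln(r!/u)$. By (\ref{bal}), every balanced schedule has $\Lambda(\nu)\geq\EE Y$.

The upper bound in (\ref{g2}) follows from (\ref{unif}). For the lower bound, integrate $\ln r!\geq r\ln\rho-\ln(\rho^\rho/\rho!)$ against $\nu$, and use $|\nu|\leq1/\rho$.
\end{IEEEproof}

We next bound the two design choices made in the scheme of \cite{ma}. The second case is a form of the counting bound of \cite{rs}.

\begin{lemma}
\label{simple}
Suppose that a code lowers at most one cell by one level in each round, or that it consists of $K-1$ binary codes run on successive pairs of levels. Then
\begin{align}
c\leq\frac{\ln(N+1)!}{N}=\ln N-1+o(1).
\end{align}
\end{lemma}
\begin{IEEEproof}
In the first case, give cell $i$ the weight $\ln(i+1)$. The allowed moves have weights $\ln1,\ldots,\ln(N+1)$, so some message in round $t$ costs at least $\ln M_t$. Sum as in Lemma \ref{count}.

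In the second case, suppose that $n$ cells are at the upper level, and choose a message that lowers the largest number $r$ of them. Then $M_t\leq\sum_{j\leq r}\binom nj\leq(n+1)!/(n+1-r)!$. The product of these bounds over one binary code telescopes to at most $(N+1)!$.
\end{IEEEproof}

By Theorems \ref{main} and \ref{values}, for all sufficiently large $N$ and $K$,
\begin{align}
\label{final}
\ln N-0.817<c^*(N,K,1)<\ln N-0.791.
\end{align}
The gain over the codes of Lemma \ref{simple} exceeds $0.18$ nats, which is more than a quarter of a bit, on each of the $W$ levels. The schedule that achieves it uses only one-cell and two-cell writes. Lemma \ref{simple} also shows that the lower bound in (\ref{final}) fails for $K=2$, so some condition on $K$ is necessary.

Finally, consider the upper bound of \cite{ma}. It states that $c\leq p/x$, where $x$ is the least mean of a variable on $\{0,\ldots,K-1\}$ with entropy $p$. For small $p$, we have $p=x\ln(e/x)+O(x^2)$. At payload $p=(\rho+o(1))\ln N/N$, the bound is therefore $\ln N-\ln\rho+1+o(1)$. By Theorem \ref{main}, its excess over the optimum tends to $\Gamma(\rho)-\ln\rho+1$ as $N,K\to\infty$. For integer $\rho$, (\ref{g2}) and Stirling's bounds give
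\begin{align}
\frac{\ln(2\pi\rho)}{2\rho}\leq\Gamma(\rho)-\ln\rho+1\leq\frac{4+\ln\rho}{2\rho}.
\end{align}
The entropy bound can thus be lowered at each of these payloads. For large $\rho$, the largest improvement valid for all $K$ is $(\ln\rho)/(2\rho)+O(1/\rho)$.

\section{Conclusion}
\label{sec_end}

We have shown that the optimal zero-error efficiency is $\ln N-\Gamma(\rho)+o(1)$ for fixed $\rho$ as $N,K\to\infty$, and that no number of levels allows more. The constant is the cost of keeping the wear even for every message sequence. The codes are obtained by existence arguments, and our $K_0$ is very large, so the lower bound does not cover practical values such as $K=8$. We have not determined the constant for such $K$, nor the exact value of $\Gamma(1)$ within (\ref{g1}).

\end{document}
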